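# Torpid Mixing of Entropy Dampening and Flat-Histogram Sampling on the Mean-Field Potts Model with Many Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order phase transition makes simulated tempering and swapping slow on the $q$-state Potts model on the complete graph $K_n$. Bhatnagar and Randall proposed to repair this by dampening the entropy along with the energy, and for fixed $q$ the repair works. We ask whether dampening removes the bottleneck or only moves its cost from $n$ to $q$.

We show that it moves the cost. Our lower bounds concern single-site updates and ladders of overlapping distributions that lead from infinite temperature to the ordered phase. They hold up to factors polynomial in $n$, the number of levels and the inverse overlap. For $q\le n$, every such ladder of dampened ferromagnetic mean-field models has relaxation time $e^{\Omega(q)}$. For $q\le\sqrt n$, so does every such ladder whose weights are arbitrary functions of the energy, including the exact flat-histogram chain. In the same range, combining the two methods still costs $e^{\Omega(q^{1/3})}$. We then give a different dampening, independent of the target. With it, swapping has relaxation time polynomial in $n$, $q$ and the number of levels for every zero-field ferromagnetic mean-field model.

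## 1 Introduction

Tempering and swapping connect a difficult distribution to an easy one through a ladder of intermediate distributions. Madras and Zheng [12] proved that the usual ladder of temperatures succeeds on the mean-field Ising model. Bhatnagar and Randall [3, 4] proved that it fails on the three-state mean-field Potts model, where the size of the largest color class jumps at the critical temperature. The intermediate sizes are exponentially rare at every temperature, so one cut separates all levels at once. Woodard, Schmidler and Huber [17, 18] later gave general conditions for both behaviors.

**1.1 Dampening and flat histograms.** Two remedies have been proposed for such a cut. The *Flat-Swap* algorithm of [3] divides the weight of a coloring by a power of its multinomial coefficient, so that at the bottom level all vectors of color counts are equally likely. Rudzis [14] recently proved a relaxation time polynomial in $n$ for the mean-field Potts model with fixed $q$, using the Shannon entropy in a similar role. For fixed $q$, suitably chosen initial distributions also avoid the bottleneck [5].

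The second remedy is *multicanonical* or *flat-histogram* sampling [2], which reweights by a function of the energy. Ebbers and Löwe [7] remark that they were unable to decide whether it shares the defects of swapping. On lattices, simulations and physical arguments indicate that it is slowed by changes in the shape of droplets [13]. The complete graph has no such geometry.

Flat-Swap cancels the entropy of assigning vertices to color classes of given sizes. The sizes themselves, however, range over a simplex of dimension $q-1$, and this simplex has an entropy of its own. We ask whether that remaining entropy produces a new bad cut. To our knowledge the question has not been considered.

**1.2 Results.** We show that it does, and that no reweighting by the energy removes it. Let $H$ denote the energy and $m$ the multinomial coefficient. For single-site updates and ladders that span the two phases (Definition 2.1), we prove the following bounds on the relaxation time of both tempering and swapping. Factors polynomial in $n$, the number of levels and the inverse overlap are omitted.

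| Distributions allowed on the ladder | Range | Lower bound |
|---|---|---|
| dampened ferromagnetic mean-field models | $q\le n$ | $e^{cq}$ (Theorem 3.1) |
| $F(H)$, with $F$ arbitrary | $q\le\sqrt n$ | $e^{cq}$ (Theorem 4.1) |
| $F(H)\,m^{t-1}$, with $F$ arbitrary and $0\le t\le1$ | $q\le\sqrt n$ | $e^{cq^{1/3}}$ (Theorem 4.1) |

The parameters may change freely from level to level. The first two bounds are superpolynomial as soon as $q/\log n\to\infty$. For Flat-Swap the exponent is correct up to a factor $O(\log(2n/q))$ (Corollary 5.1). We do not claim that the exponent $1/3$ is optimal.

The obstruction disappears if we fully dampen only the entropy of *one* color class. Theorem 5.1 gives an explicit version of Flat-Swap whose relaxation time is $(nq)^{O(1)}$ times the cube of the number of levels. The exponent is absolute, and the bound holds for all zero-field ferromagnetic mean-field models at all temperatures. Our constants are large and have not been optimized. As in [3, 4], these models can be sampled by other means, and the purpose is to understand the algorithms.

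The mechanism behind Theorem 4.1 is condensation under two constraints. For exponential variables with prescribed sum and sum of squares, localization on one coordinate was proved by Chatterjee [6]; see also [15]. The exponent $1/3$ appears in the physical analysis of that model in [8]. Here we need an estimate for integer variables that is uniform in the dampening and holds at every exact value of the energy.

## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $q\ge3$ and $n\ge2$.

**2.1 Mean-field models.** Let $\Omega=\{1,\dots,q\}^n$ and $\lambda=n/q$. A coloring $x\in\Omega$ has color counts $\sigma=(\sigma_1,\dots,\sigma_q)$, the largest of which is $\sigma_{\max}$. Put
$$H=\sum_a\sigma_a^2,\qquad m(\sigma)=\frac{n!}{\prod_a\sigma_a!},\qquad \tilde m(\sigma)=\prod_{a:\sigma_a>0}(n/\sigma_a)^{\sigma_a}.$$
Thus $\ln\tilde m$ is $n$ times the Shannon entropy of $\sigma/n$, and $1\le m\le\tilde m\le q^n$.

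A (zero-field) *ferromagnetic mean-field model* is a distribution $\pi(x)\propto e^{G(x)}$ with
$$G(x)=\sum_a g(\sigma_a),\qquad g(k)=\sum_{j\ge2}A_j\binom kj,\qquad A_j\ge0 .$$
These are the models of [3, Example II] with nonnegative couplings and no field. Both $g(k)/k^2$ and the second differences of $g$ are nonnegative and nondecreasing. The Potts model $\pi\propto e^{\beta H}$ is the case $g(k)=\beta k(k-1)$. Its critical point is $\beta n=\frac{q-1}{q-2}\ln(q-1)$, which is $\ln q+o(1)$ for large $q$.

Let $\phi$ be $m$ or $\tilde m$. Outside Section 3 we always take $\phi=m$. For $t\in[0,1]$, a *dampened* model has weights $e^{G}\phi^{\,t-1}$. We write $\nu_t\propto\phi^{\,t-1}$ for the dampened model at infinite temperature, so $\nu_1$ is uniform on $\Omega$. The Flat-Swap ladder for a target $\pi$ is
$$\pi_i\propto \pi^{i/M}m^{\,i/M-1},\qquad 0\le i\le M .$$

**2.2 Markov chains.** For a reversible chain $P$ with Dirichlet form $\mathcal E$, let $\mathrm{Gap}(P)=\min_f\mathcal E(f)/\mathrm{Var}(f)$. We call $1/\mathrm{Gap}$ the relaxation time. The mixing time satisfies $\tau(\varepsilon)\ge(1/\mathrm{Gap}-1)\ln(1/2\varepsilon)$. For the lazy version of $P$ it is $O(\mathrm{Gap}^{-1}\ln(1/\varepsilon\pi_{\min}))$; see [10].

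A *ladder* is a sequence $\pi_0,\dots,\pi_M$ of positive distributions on $\Omega$, together with $\pi_i$-reversible chains $P_i$.

- The *tempering chain* has stationary distribution $\pi_i(x)/(M+1)$ on pairs $(x,i)$. With probability $1/2$ it applies $P_i$ to $x$. Otherwise it proposes $i\pm1$ and uses the Metropolis rule.
- The *swapping chain* has stationary distribution $\prod_i\pi_i(x_i)$ on $\Omega^{M+1}$. It picks $i\in\{0,\dots,M\}$ uniformly. With probability $1/2$ it applies $P_i$ to $x_i$. Otherwise, if $i<M$, it proposes exchanging $x_i$ and $x_{i+1}$ and uses the Metropolis rule.

In our upper bounds, $P_i$ is the Metropolis chain that proposes a uniform color at a uniform vertex. In our lower bounds, $P_i$ is any reversible chain whose steps recolor at most one vertex and then permute the colors arbitrarily. The slow mixing is therefore not caused by the symmetry among the $q$ ordered phases. (Allowing these permutations takes the place of the restriction to sorted count vectors used in [3].)

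**Definition 2.1.** A ladder is *$\delta$-spanning* if

1. $\pi_0\ge\delta\nu_t$ pointwise for some $t\in[0,1]$;
2. $\pi_M(\sigma_{\max}>n/2)\ge\delta$;
3. $\sum_x\min(\pi_i(x),\pi_{i+1}(x))\ge\delta$ for all $i<M$.

For $S\subset\Omega$, let $\partial S$ consist of the colorings in $S$ that can leave $S$ by recoloring one vertex.

**Lemma 2.1.** *Let $S\subset\{\sigma_{\max}\le n/2\}$ be invariant under color permutations, with $\nu_t(S)\ge1/2$ for all $t$. If a $\delta$-spanning ladder has $\pi_i(\partial S)\le\varepsilon$ for all $i$, then tempering and swapping both have $\mathrm{Gap}\le4(M+1)\varepsilon/\delta$.*

*Proof.* Some level gives mass at least $\delta/2$ to both $S$ and $S^c$. Indeed, otherwise conditions 1 and 2 would yield an $i$ with $\pi_i(S^c)<\delta/2$ and $\pi_{i+1}(S)<\delta/2$, contradicting condition 3. At such a level $1_S$ has variance at least $\delta/4$.

Use the test function $1_S(x)$ for tempering and $\sum_i1_S(x_i)$ for swapping. Each has variance at least $\delta/(4(M+1))$. Only the moves of the chains $P_i$ change them, so each has Dirichlet form at most $\varepsilon$. ∎

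## 3 Torpid Mixing of Entropy Dampening

In this section $q\le n$, the number $q$ exceeds a large absolute constant, and $\phi$ is either $m$ or $\tilde m$. Set
$$T=q+tn\ln q .$$
Under $\nu_t$, placing a fraction $\rho$ of the vertices in a few classes costs order $\rho T$ in log-probability. The energy gained is only of order $\rho^2$ times that of a dominant class, so a small positive $\rho$ is never favorable. Dampening reduces $T$, but not below $q$.

**Lemma 3.1.** *(a) $\nu_t(\sigma_1\ge n/2)\ge e^{-T}/(3n)$.*

*(b) Let $k\in\mathbb Z_{\ge0}^q$ have at most $2\cdot10^4$ nonzero entries, with sum $|k|\in[n/200,n]$. Then*
$$\nu_t(\sigma_a\ge k_a\text{ for all }a)\le e^{-|k|T/(5n)}.$$

*Proof.* Under $\nu_0$ the counts have weight proportional to $\prod_ab(\sigma_a)$, where $b\equiv1$ if $\phi=m$ and $b(j)=j^je^{-j}/j!$ if $\phi=\tilde m$. In both cases $b(0)=1$ and
$$\frac{j+1/3}{j+1}\le\frac{b(j+1)}{b(j)}\le1 .$$
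For $\tilde m$ and $j\ge1$ this follows from $(1+1/j)^j\le e\le(1+1/j)^{j+1/2}$. In particular $b(n)\ge1/(3n)$.

Let $B_j$ be the total weight of the count vectors with sum $j$. Then
$$(j+1)B_{j+1}=\sum_{|\sigma|=j}\ \prod_ab(\sigma_a)\sum_a(\sigma_a+1)\frac{b(\sigma_a+1)}{b(\sigma_a)},$$
so $(j+q/3)B_j\le(j+1)B_{j+1}\le(j+q)B_j$. Since $b$ is nonincreasing, every vector $k$ with $|k|\le n$ satisfies
$$\nu_0(\sigma\ge k)\le B_{n-|k|}/B_n\le e^{-|k|q/(5n)}.\tag{3.1}$$
In the other direction,
$$\nu_0(\sigma_1\ge n/2)\ge b(n)B_{\lfloor n/2\rfloor}/B_n\ge e^{-q}/(3n).$$

Now $\nu_t=\nu_0R^t/Z_t$, where $R=\phi/q^n\in[q^{-n},1]$ and $Z_t\le1$. This proves (a).

By (3.1), $\mathbb E_{\nu_0}\sigma_a^2\le C\lambda^2$. Also $\ln R\ge-n-\sum_a\sigma_a\ln(\sigma_a/\lambda)\ge-n-H/\lambda$. Jensen's inequality therefore gives $Z_t\ge e^{-Ctn}$. If $k$ has support $J$ and $\sigma\ge k$, the chain rule for entropy gives $R\le2^n(|J|/q)^{|k|}$. Hence
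$$\nu_t(\sigma\ge k)\le\exp\Big(-\frac{|k|q}{5n}+Ctn-t|k|\ln\frac q{|J|}\Big),$$
which implies (b) for large $q$. ∎

Let $d=\lfloor n/10^4\rfloor$ and $K=100d$, so that $n/200\le K\le n/100$.

**Lemma 3.2.** *Every dampened ferromagnetic mean-field model satisfies $\pi(\sigma_{\max}=K)\le Cn\,e^{-cq}$.*

*Proof.* Write $\pi=\nu_te^G/Z$ and $\gamma=g(K)/K^2$. We have $G\ge0$ everywhere, and $G\ge\gamma n^2/4$ when $\sigma_1\ge n/2$. By Lemma 3.1(a), for every $\theta\in[0,1]$,
$$Z\ge\max\Big\{1,\frac{e^{\gamma n^2/4-T}}{3n}\Big\}\ge\frac{e^{\theta(\gamma n^2/4-T)}}{3n}.\tag{3.2}$$

Group the colorings with $\sigma_{\max}=K$ according to the vector $k_a=d\lfloor\sigma_a/d\rfloor$. Since $n/d\le2\cdot10^4$ and $|k|\ge K$, there are at most $(q+1)^{2\cdot10^4}$ groups, and Lemma 3.1(b) applies to each. Within a group,
$$G\le\gamma H\le\gamma\sum_a\sigma_a(k_a+d)\le\gamma(K|k|+dn)\le3\gamma K|k| ,$$
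because $dn\le2K^2$. Take $\theta=12K|k|/n^2\le0.12\,|k|/n$ in (3.2). The terms containing $\gamma$ cancel, and the group has probability at most
$$3n\,e^{\theta T-|k|T/(5n)}\le3n\,e^{-T/2500}.$$
Summing over the groups and using $T\ge q$ completes the proof. ∎

**Theorem 3.1.** *Let $3\le q\le n$. For every $\delta$-spanning ladder of dampened ferromagnetic mean-field models, the tempering and swapping chains satisfy*
$$\mathrm{Gap}\le Cn(M+1)\,\delta^{-1}e^{-cq}.$$

*Proof.* For bounded $q$ there is nothing to prove. Otherwise take $S=\{\sigma_{\max}\le K\}$. Lemma 3.1(b) gives $\nu_t(S^c)\le qe^{-q/1000}\le1/2$. Now apply Lemmas 3.2 and 2.1. ∎

**Corollary 3.1.** *For the Potts model with $3\le q\le n$ and $\beta n\ge\ln q+2$, Flat-Swap with $M\ge\beta n^2$ has $\mathrm{Gap}\le Cn(M+1)e^{-cq}$.*

*Proof.* The colorings with $\sigma_{\max}=k\le n/2$ have total weight at most
$$q\binom nkq^{n-k}e^{\beta nk}\le qe^{\beta n^2}\binom nke^{-n}.$$
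The sum over $k$ is less than the weight of the monochromatic colorings, so $\pi(\sigma_{\max}>n/2)\ge1/2$. Since $0\le\beta H+\ln m\le2\beta n^2$, we also have $\pi_{i+1}\ge e^{-2}\pi_i$. Finally $\pi_0=\nu_0$, so the ladder is $e^{-2}$-spanning. ∎

## 4 Torpid Mixing under Arbitrary Energy Weights

A function of the energy can make the cut of Section 3 likely, because it can force a class of size $n/100$ to exist. We therefore need a cut whose boundary is rare *conditionally on every value of the energy*.

**Theorem 4.1.** *Let $3\le q\le\sqrt n$. Consider a $\delta$-spanning ladder $\pi_i\propto F_i(H)\,m^{t_i-1}$, where $t_i\in[0,1]$ and the $F_i$ are arbitrary positive functions. The tempering and swapping chains satisfy*
$$\mathrm{Gap}\le n^C(M+1)\,\delta^{-1}e^{-cq^{1/3}} .$$
*If every $t_i$ equals $1$, then $q^{1/3}$ can be replaced by $q$.*

The flat-histogram distribution has $t=1$ and $F(h)=1/|\{x:H(x)=h\}|$. There are at most $n^2$ energies, so this distribution alone is an $n^{-2}$-spanning ladder with $M=0$.

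**Corollary 4.1.** *For $3\le q\le\sqrt n$, every reversible single-site chain for the flat-histogram distribution has $\mathrm{Gap}\le n^Ce^{-cq}$.*

Our cut asks whether the largest class exceeds the mean by more than $L$ empirical standard deviations. Roughly, such an outlier costs a factor $e^{-cL}$, while spreading its energy over the other classes costs only $e^{-CL^4/q}$. The two are comparable when $L$ is of order $q^{1/3}$. When the other classes are already saturated, we compare instead with a much larger outlier.

**4.1 Tilted distributions.** Fix $t\in[0,1]$ and an integer $N$. A *tilt* is a function
$$p(k)=k!^{-t}\,e^{\theta_0+\theta_1k+\theta_2k^2}\quad(k=0,1,2,\dots),\qquad p(0)+\dots+p(N)=1 .$$
We write $\xi,\xi_1,\xi_2,\dots$ for independent variables with law $p$ on $\{0,\dots,N\}$, and $\mu=\mathbb E\xi$. Note that $p$ is also defined beyond $N$.

We have $\ln(p(k+1)/p(k))=u(k)$, where
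$$u(x)=-t\ln(x+1)+\theta_1+\theta_2(2x+1)$$
is *convex* on $[0,\infty)$. Call $p$ *tame* if $u(N)\le0$. In that case let $k_0\ge0$ be the least integer with $u(k_0)\le0$. By convexity $p$ is unimodal on $\{0,\dots,N\}$ with mode $k_0$. Its *width* is $\ell=1/p(k_0)$.

**Lemma 4.1.** *A tame tilt satisfies $p(k)\le C\ell^{-1}e^{-|k-k_0|/(8\ell)}$ for $0\le k\le N$. Consequently $|\mu-k_0|\le C\ell$ and $\mathrm{Var}\,\xi\le C\ell^2$. If $\mathrm{Var}\,\xi$ exceeds a large constant, then also $\mathrm{Var}\,\xi\ge c\ell^2$.*

*Proof.* Let $j=\lceil3\ell\rceil\le4\ell$. Only $|k-k_0|>j$ needs attention.

If $k_0+j\le N$, unimodality gives $p(k_0+j)\le1/j\le p(k_0)/3$. Hence
$$u(i_0)\le-1/j\quad\text{for some }i_0\in[k_0,k_0+j).\tag{4.1}$$
By convexity, $u(i)\le-(N-i)/(j(N-i_0))$ on $[i_0,N]$. Summing gives $p(k)\le p(i_0)e^{-(k-i_0)/(2j)}$ for $i_0\le k\le N$.

If $k_0\ge j$, then similarly $u(i_1)\ge1/j$ for some $i_1\in[k_0-j,k_0)$, and convexity gives $u\ge1/j$ on $[0,i_1]$. This proves the tail bound.

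The last assertion follows from $p\le1/\ell$, since a large variance forces $\ell$ to be large. ∎

Because the $F_i$ are arbitrary, we need a lower bound on the probability of hitting a prescribed energy exactly.

**Lemma 4.2.** *Let $p$ be tame, and let $\mathrm{Var}\,\xi$ and $r$ exceed a large constant. For integers $n'\equiv h'\pmod2$ put*
$$z=\Big(\frac{n'-r\mu}{\ell},\ \frac{h'-2\mu n'+r\mu^2-r\,\mathrm{Var}\,\xi}{\ell^2}\Big).$$
*If $|z|\le cr$, then*
$$\mathbb P\Big(\sum_{i\le r}\xi_i=n',\ \sum_{i\le r}\xi_i^2=h'\Big)\ge(r\ell)^{-C}e^{-C|z|^2/r}.$$

*Proof.* Let $Y_i=(\xi_i-\mu)/\ell$ and $X_i=(Y_i,\ Y_i^2-\mathbb EY_i^2)$. The event is $\sum_iX_i=z$. We steer most of the sum close to its target and then finish exactly with a bounded number of variables.

*One block.* By Lemma 4.1, $\mathbb E|X_i|^3\le C$. The covariance matrix of $X_i$ is at least $c$ times the identity. To see this, take a unit vector $(\alpha_1,\alpha_2)$ and a bounded range of $y$. The set on which $\alpha_1y+\alpha_2y^2$ is within $\varepsilon$ of a given value consists of at most two intervals of length $O(\sqrt\varepsilon)$. Since $p\le1/\ell$, this set has probability $O(\sqrt\varepsilon+1/\ell)$.

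The Berry–Esseen theorem in $\mathbb R^2$ [1] now says that the law of $X_1+\dots+X_j$ and the Gaussian law with the same covariance differ by at most $C/\sqrt j$ on every convex set. So there are constants $j_0\ge2$ and $c_0>0$ such that
$$\mathbb P\big(|X_1+\dots+X_j-w|\le\sqrt j\,\big)\ge c_0\qquad\text{whenever }j\ge j_0,\ |w|\le10\sqrt j.\tag{4.2}$$

*Reserved variables.* By Lemma 4.1, for small $c$ the interval $\{k\le N:p(k)\ge c/\ell\}$ has mass at least $1/2$. It therefore contains $[k_1-U,k_1+U]$, where $U=\lfloor\ell/5\rfloor$ and $k_1$ is an integer with $|k_1-\mu|\le C\ell$.

Reserve the last $R$ variables, where $R$ is an even constant chosen below, and write them as $k_1+y_i$. Let $r'=r-R$. Given the first $r'$ variables, the event prescribes the values $A=\sum y_i$ and $Q=\sum y_i^2$. These are integers of equal parity, and $(A,Q)$ is an invertible affine function of $\sum_{i\le r'}X_i$. Let $z'$ be the value of this sum that corresponds to $(A,Q)=(0,RU^2/2)$. Then $|z'-z|\le CR$.

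*Steering.* Let $J=\max(1,\lceil|z'|^2/r'\rceil)$. Begin with $J$ blocks of size $\lfloor r'/(2J)\rfloor$, which is at least $j_0$ because $|z|\le cr$. Then repeatedly take half of the remaining unreserved variables, rounded down, as the next block. When fewer than $2j_0$ remain, they form the last block.

After the $i$th block, require the partial sum to be within the square root of that block's size of $\min(i/J,1)z'$. Each block is at least a third as large as its predecessor, and $|z'|/J\le\sqrt{r'/J}$. So (4.2) applies to every block, conditionally on the earlier ones. With probability at least $c_0^{J+\log_2r+1}$ we end within $\sqrt{2j_0}$ of $z'$. In that case
$$|A|\le C_1U,\qquad|Q-RU^2/2|\le C_1U^2,$$
for an integer constant $C_1$ that does not depend on $R$.

*Finishing.* Take $R=6C_1+16$. Choose $2C_1$ of the $y_i$ in $[-U,U]$ with sum $A$. Subtracting their squares from $Q$ leaves an even integer $Q'\in[0,(R/2+C_1)U^2]$. By Lagrange's four-square theorem, $Q'/2$ is a sum of at most $R/4+C_1/2$ copies of $U^2$ and four smaller squares. The remaining $R/2-C_1$ pairs of variables, with values $(y,-y)$, suffice to realize these squares. This assignment has probability at least $(c/\ell)^R$. ∎

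**4.2 Slow mixing.** Let $\kappa=1/100$, and let $\eta$ be a small absolute constant. In Lemmas 4.3 and 4.4 the constants $c,C$ do not depend on $\eta$, and $q$ is large in terms of $\eta$. Recall that $\lambda\ge q$. We treat two settings together:

- **(I)** $t\in[0,1]$ and $L=\eta q^{1/3}$;
- **(II)** $t=1$ and $L=\eta\sqrt q$.

Define the following functions of the energy, and the cut $S$:
$$v=\frac1q\sum_a(\sigma_a-\lambda)^2=\frac Hq-\lambda^2,\qquad s=\max(\sqrt v,\kappa\sqrt\lambda),\qquad D=Ls,\qquad S=\{\sigma_{\max}\le\lambda+D\}.$$
Recoloring a vertex changes $s$ by at most $\sqrt{2/q}$, and hence changes $D$ by at most $1$. Therefore
$$\partial S\subset\mathcal B=\{\lambda+D-2\le\sigma_{\max}\le\lambda+D\}.$$

**Lemma 4.3.** *For every energy $h$, the probability $\nu_t(\mathcal B\mid H=h)$ is at most $n^Ce^{-cL}$ in setting (I), and at most $n^Ce^{-cL^2}$ in setting (II).*

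*Proof.* Fixing $h$ fixes $v$, $s$ and $D$. We may assume that some coloring in $\mathcal B$ has energy $h$. For that coloring $qv\ge(D-2)^2$ and $H\le n\sigma_{\max}$. It follows that
$$\kappa^2L^2/2\le v\le\lambda D,\qquad s\le L\lambda.\tag{4.3}$$

Set $N=\lceil\lambda+4D\rceil$. For *any* tilt $p$, the conditional law of the counts is $\prod_ap(\sigma_a)/W$, where $W$ is the sum of this product over all $\sigma$ with sum $n$ and energy $h$. We choose a tilt for which $\mathcal B$ has small weight and $W$ is not small.

*Step 1: a family of tilts.* Let $q'=q-1$. If one class has size $\lambda+y$, with $y\ge0$, the other classes have empirical mean and variance
$$\mu_y=\lambda-\frac y{q'},\qquad v_y=\frac q{q'}\Big(v-\frac{y^2}{q'}\Big).$$
As long as $v_y\ge1$ we have $y\le\sqrt q\,s$. Then (4.3) gives
$$\lambda-\mu_y\le\min(s,\lambda/2),\qquad \tfrac14<v_y<\mu_y(N-\mu_y).$$
So $(\mu_y,\mu_y^2+v_y)$ is interior to the convex hull of $\{(k,k^2):0\le k\le N\}$. The mean map of a minimal exponential family on a finite set is a homeomorphism onto this interior. Hence there is a unique tilt $p_y$ with mean $\mu_y$ and variance $v_y$, and its parameters depend continuously on the real number $y$.

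We claim that $p=p_y$ is tame if $1\le v_y\le2\kappa^2\lambda$. By Chebyshev's inequality some integer $k$ within $\sqrt\lambda$ of $\mu_y$ has $p(k)\ge1/(10\kappa\sqrt\lambda)$. The interval $[k-\sqrt\lambda,k+\sqrt\lambda]$ lies in $[\lambda/4,N]$. Suppose $u(N)>0$, and let $1\le j\le\sqrt\lambda$.

- If $\theta_2\le0$, then $u$ is nonincreasing and so positive on $[0,N]$. Thus $p(k+j)\ge p(k)$.
- If $\theta_2>0$, then $u'\ge-4/\lambda$ on the interval. Thus $p(k+j)p(k-j)\ge e^{-4}p(k)^2$.

In either case the total mass is at least $\lfloor\sqrt\lambda\rfloor e^{-2}p(k)>1$. This contradiction proves the claim.

From now on let $y\ge0$ be the least value for which $p_y$ is tame, and let $p=p_y$. By the claim and continuity,
$$\text{if }y>0,\text{ then }\ u(N)=0,\quad v_y\ge2\kappa^2\lambda,\quad s=\sqrt v.\tag{4.4}$$
In all cases $v_y$ is large, so Lemma 4.1 gives
$$c\,v_y\le\ell^2\le Cv_y,\qquad\ell\le Cs,\qquad|k_0-\lambda|\le Cs\le D/4.\tag{4.5}$$
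Put $\Gamma=D/\ell$ in setting (I) and $\Gamma=\max(D/\ell,L^2)$ in setting (II). Note that $\Gamma\ge cL$.

*Step 2: the weight of $\mathcal B$ is at most $Cqe^{-c\Gamma}$.* On $\mathcal B$ all counts are at most $N$. It therefore suffices to show that $p(k)\le Ce^{-c\Gamma}$ for $\lambda+D-2\le k\le\lambda+D$. Such a $k$ has $k-k_0\ge D/2$, so Lemma 4.1 gives $p(k)\le Ce^{-cD/\ell}$. In setting (II) we must also prove $p(k)\le e^{-cL^2}$. Here $u''(x)=(x+1)^{-2}$.

Suppose $D\ge\lambda$. Then $u''\ge c/D^2$ on $[0,N]$. Since $u(k_0)\le0$ and $u(N)\le0$, we get $-u(i)\ge c(i-k_0)(N-i)/D^2$ for $k_0\le i\le N$. Summing over $k_0\le i<k$ gives $-\ln p(k)\ge cD\ge c\lambda\ge cL^2$.

Suppose $D<\lambda$. Then $k_0\ge3\lambda/4$, and $u''$ is within constant factors of $\lambda^{-2}$ on $[k_0-1,N]$. Let $x_0\in(k_0-1,k_0]$ be a zero of $u$. For $x\in(x_0,\lambda+D]$, the error formula for linear interpolation gives a point $\zeta\in[x_0,N]$ with
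$$\frac{-u(x)}{x-x_0}=\frac{|u(N)|}{N-x_0}+\frac{u''(\zeta)}2(N-x).$$
Both terms are nonnegative and $3D\le N-x\le5D$. So this ratio varies by at most a constant factor over $(x_0,\lambda+D]$. At the point $i_0$ of (4.1) it is at least $c/\ell^2$. Thus $-u(i)\ge c(i-k_0)/\ell^2$ for $k_0\le i<k$, and $-\ln p(k)\ge cD^2/\ell^2\ge cL^2$.

*Step 3: $W\ge n^{-C}e^{-C\eta^2\Gamma}$.* We use $h\equiv n\pmod2$ and $\ell\le N+1\le Cn$.

Suppose first that $y\le10D$. Apply Lemma 4.2 to all $q$ classes, with $(n',h')=(n,h)$. Here
$$z=\Big(\frac{qy}{q'\ell},\ \frac{q(v-v_y)+qy^2/q'^2}{\ell^2}\Big),\qquad|z|\le C\Big(\frac y\ell+\frac{v+y^2}{\ell^2}\Big).$$
By (4.4), $y\le10L\sqrt v$. Hence $v_y\ge v/2$, and (4.5) gives $|z|\le CL^2\le C\eta^2q$. The lemma applies when $\eta$ is small. In both settings $|z|^2/q\le CL^4/q\le C\eta^2\Gamma$, as required.

Suppose now that $y>10D$. Give the first class the size $k=\lceil\lambda+y\rceil$. By (4.4), $u(N)=0$. Since $u\le0$ on $[k_0,N]$, we have $u'(N)\ge0$. A convex function lies above its tangent, so
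$$\ln\frac{p(k)}{p(k_0)}=\sum_{i=k_0}^{k-1}u(i)\ \ge\ u'(N)\sum_{i=k_0}^{k-1}(i-N)\ \ge\ 0,$$
where the last step uses $k_0+k-1\ge2N$. Thus $p(k)\ge1/\ell$.

Apply Lemma 4.2 to the other $q'$ classes, with $(n',h')=(n-k,h-k^2)$. The vector $z$ would vanish if $k$ were exactly $\lambda+y$. The rounding therefore gives
$$|z|\le C(1+y/\ell^2)\le C(1+\sqrt q\,s/\ell^2).$$
By (4.3)–(4.5) we have $s\le L\lambda$ and $\ell^2\ge c\lambda$. So $|z|\le C\eta q$, and the lemma applies. Finally,
$$\frac{s^2}{\ell^4}\le\frac D\ell\cdot\frac\lambda{\ell^3}\le\frac{C\Gamma}{\sqrt\lambda}\le\eta^2\Gamma .$$
Hence $|z|^2/q'\le C+C\eta^2\Gamma$, which completes Step 3.

For small $\eta$, Steps 2 and 3 give $\nu_t(\mathcal B\mid H=h)\le n^Ce^{-c\Gamma}$. ∎

**Lemma 4.4.** *With either choice of $L$, we have $\nu_t(S)\ge1/2$ for all $t\in[0,1]$.*

*Proof.* Take $N=n$, and let $p$ be the tilt with $\theta_2=0$ and mean $\lambda$. It is log-concave. It is also tame, since otherwise it would be increasing and have mean at least $n/2$. Under $\nu_t$ the counts are distributed as $\xi_1,\dots,\xi_q$ conditioned to have sum $n$.

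The unconditioned sum is log-concave, with mean $n$ and variance at most $Cq\ell^2$. By Jensen's inequality its probability of equaling $n$ is at least $e^{-\mathrm{Ent}}$, where $\mathrm{Ent}\le\ln(C\sqrt q\,\ell)$ is its entropy. Since $p\le1/\ell$, the conditioning multiplies the probability of any event involving only $q-1$ coordinates by at most $C\sqrt q$.

Lemma 4.1 now gives $\sigma_{\max}\le\lambda+\ell\sqrt L$ outside an event of probability $Cq^{3/2}e^{-c\sqrt L}$. If $\ell\le\kappa\sqrt\lambda$, then $s\ge\ell$. Otherwise $\mathbb P(|\xi-\lambda|\le\ell/10)\le1/4$. A Chernoff bound then shows that, outside an event of probability $C\sqrt q\,e^{-cq}$, at least $q/2$ counts differ from $\lambda$ by more than $\ell/10$, so that $s\ge\ell/15$. Hence with probability at least $1/2$ we have $\sigma_{\max}-\lambda\le15s\sqrt L\le D$. ∎

*Proof of Theorem 4.1.* Fix $\eta$ small enough for Lemma 4.3. We may assume that $q$ is large. Since $s\le n/\sqrt q$, we have $\lambda+D\le n/q+\eta n\le n/2$. Conditionally on $H$, the distribution $\pi_i$ equals $\nu_{t_i}$, so Lemma 4.3 bounds $\pi_i(\partial S)$ for every $i$. The theorem follows from Lemmas 4.4 and 2.1. ∎

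## 5 Changing the Dampening for Rapid Mixing

Flat-Swap interpolates geometrically between the target and $\nu_0$. We keep the interpolation and replace $\nu_0$. In the new distribution one randomly chosen class has a uniformly distributed size. The remaining vertices are colored by a Pólya urn, which for large $q$ is only slightly more dispersed than independent coloring.

Write $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$ and $q'=q-1$. Define
$$\omega=\frac1q\sum_{a=1}^q\omega_a,\qquad\omega_a(x)=\frac{\sigma_a!\,(n-\sigma_a)!}{(n+1)!}\cdot\frac{\prod_{b\ne a}(\alpha)_{\sigma_b}}{(\alpha q')_{n-\sigma_a}} .$$
To choose $\alpha$, fix $\varepsilon\le1/(2e^2)$ so small that $\int_0^1\frac{1-w}{2\varepsilon+4w}\,dw\ge4$. Fix $q_1$ such that $\ln(eq)\le\varepsilon q'$ for all $q\ge q_1$. Set
$$\alpha=1\ \text{ if }q<q_1,\qquad\alpha=\frac{\varepsilon n}{\ln(eqn)}\ \text{ if }q\ge q_1 .$$
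In both cases $\alpha q'\ge1$.

**Theorem 5.1.** *Let $\pi$ be any ferromagnetic mean-field model, and let $0=t_0\le\dots\le t_M=1$. The swapping chain for the ladder $\pi_i\propto\omega^{1-t_i}\pi^{t_i}$, with single-site Metropolis updates, satisfies*
$$\mathrm{Gap}\ge(nq)^{-C}(M+1)^{-3}.$$

In particular, on the Potts model the lazy chain mixes in time polynomial in $n$, $q$, $M$ and $1+\beta$, from any starting state. No partition functions are needed to run it.

We will show that $\omega$ dominates every target up to a polynomial factor and is itself easy to sample. This is the principle of umbrella sampling [11, 16].

**5.1 Swapping from a dominating distribution.** The path in the next proof is a variant of those in [3, 9, 17].

**Lemma 5.1.** *Let $\pi$ and $\omega$ be any positive distributions with $\pi\le\Lambda\omega$, and let $\pi_i\propto\omega^{1-t_i}\pi^{t_i}$ with $t_i$ as above. The swapping chain satisfies*
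$$\mathrm{Gap}\ge\frac{\mathrm{Gap}(P_0)}{128\,\Lambda^2(M+1)^3}.$$

*Proof.* Put $V=\ln(\Lambda\omega/\pi)\ge0$, so that $\pi_i=\omega e^{-t_iV}/Z_i$. Since $\mathbb E_\omega e^{-V}=1/\Lambda$, the set $\mathcal G=\{V\le\ln2\Lambda\}$ has $\omega(\mathcal G)\ge1/(2\Lambda)$.

Let $x$ have law $\hat\pi=\prod_i\pi_i$, and let $y$ be independent with law $\omega(\cdot\mid\mathcal G)$. Tensorization of the variance gives
$$\mathrm{Var}f\le\sum_i\mathbb E\big(f(x)-f(x^{i\leftarrow y})\big)^2,$$
where $x^{i\leftarrow y}$ has $y$ in position $i$.

For $i=0$ the two states differ by one replacement at level $0$. For $i\ge1$ we join them as follows. Replace $x_0$ by $y$, and carry $y$ up to level $i$ by swaps. Then carry $x_i$ from level $i-1$ down to level $0$, and replace it by $x_0$.

In each intermediate state, every $x_j$ with $j\ge1$ sits at a level at most $j$, so its factor $e^{-tV(x_j)}$ has not decreased. The factor of $y$ is at least $1/(2\Lambda)$, and the law of $y$ is at most $2\Lambda\omega$. So the law of each intermediate state is at most $4\Lambda^2\hat\pi$.

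Each swap is a bijection on states, and this bound holds at both of its ends. A given swap step therefore goes from $z$ to $z'$ with probability at most $4\Lambda^2\min(\hat\pi(z),\hat\pi(z'))$. In each of the two replacement steps, the joint law of the state and the new entry is at most $4\Lambda^2\,\hat\pi\otimes\omega$.

Let $A$ be the mean squared change of $f$ under $\hat\pi$ when level $0$ is resampled from $\omega$. Let
$$B=\sum_{j<M}\sum_z\min(\hat\pi(z),\hat\pi(z^j))\,(f(z)-f(z^j))^2,$$
where $z^j$ is $z$ with levels $j$ and $j+1$ exchanged. The Poincaré inequality for $P_0$ gives $A+B\le8(M+1)\mathcal E(f)/\mathrm{Gap}(P_0)$.

The path has at most $2M+1$ steps and uses each type of step at most twice. By Cauchy–Schwarz,
$$\mathbb E\big(f(x)-f(x^{i\leftarrow y})\big)^2\le(2M+1)\cdot8\Lambda^2(A+B).$$
Summing over $i$ proves the lemma. ∎

We bound $\mathrm{Gap}(P_0)$ using two standard facts. First, suppose a chain can be coupled so that the expected distance between adjacent states of a path metric shrinks by a factor $1-\rho$. Then its gap is at least $\rho$; this is path coupling together with M.-F. Chen's theorem [10, Chapters 13–14]. Second, the heat-bath flow across an edge $(x,y)$ is at most $\min(\pi(x),\pi(y))/n$, which is $q$ times the Metropolis flow. So the Metropolis gap is at least $1/q$ times the heat-bath gap.

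**Corollary 5.1.** *For every positive target that depends only on the color counts, Flat-Swap satisfies*
$$1/\mathrm{Gap}\le128\,n(n+q)(M+1)^3\binom{n+q-1}{q-1}^2.$$

*Proof.* We have $\pi\le1/m=\binom{n+q-1}{q-1}\nu_0$. Under $\nu_0$, recoloring one vertex changes the conditional law of another by $1/(n+q-1)$ in total variation. The heat-bath chain therefore contracts the Hamming distance by the factor $1-q/(n(n+q-1))$. Apply Lemma 5.1 with $\nu_0$ in place of $\omega$. ∎

In the setting of Corollary 3.1, the relaxation time of Flat-Swap thus lies between $e^{cq}$ and $(2en/q)^{2q}$, up to factors polynomial in $n$ and $M$.

**5.2 Ferromagnetic mean-field models.**

**Lemma 5.2.** *There is $\delta_0\ge(nq)^{-C}$ such that $\omega_a(x)\ge\delta_0q^{-n}$ for all $a$ and $x$. Moreover, if $a$ is a largest class of $x$, then $\omega_a(x)\ge\delta_0\pi(x)$ for every ferromagnetic mean-field model $\pi$.*

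*Proof.* If $q<q_1$, then $\alpha=1$ and $\omega_a\ge(n+1)^{-q}/m$, which gives both statements.

Let $q\ge q_1$, and take the distinguished color to be $1$. Put $r=n-\sigma_1$, $\mu=r/q'$ and
$$\Psi(k)=\int_\mu^k\ln\frac{\alpha+z}{\alpha+\mu}\,dz\ \ge0 .$$
Comparing sums with integrals,
$$\ln(\alpha)_k\ge\int_0^k\ln(\alpha+z)\,dz-\frac k\alpha,\qquad\ln(\alpha q')_r\le r\ln q'+q'\int_0^\mu\ln(\alpha+z)\,dz .$$
Since $\sum_{b\ge2}(\sigma_b-\mu)=0$, this yields
$$\omega_1(x)\ge\delta_0\,\frac{\exp\sum_{b\ge2}\Psi(\sigma_b)}{\binom nrq'^{\,r}},\qquad\delta_0=\frac{e^{-n/\alpha}}{n+1}\ge(nq)^{-C}.$$
The first statement follows because $\binom nrq'^{\,r}\le q^n$. For the second, assume $\sigma_1=\sigma_{\max}$. We must show that
$$\Xi:=\ln\Big[\pi(x)\binom nrq'^{\,r}\Big]\le\sum_{b\ge2}\Psi(\sigma_b).\tag{5.1}$$

Write $\pi=e^G/Z$ and $\gamma=g(n)/n^2$. We may assume $\gamma>0$ and $r>0$. We will use $G\le\gamma H$, $\ Z\ge\max(e^{\gamma n^2},q^n)$ and $\binom nr\le(en/r)^r$.

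*Case 1: $\gamma n\ge\ln(eqn/r)$.* Since $H\le n\sigma_1$, we have $\pi(x)\le e^{-\gamma nr}$. Hence $\Xi\le0$.

In the remaining cases $\gamma n<\ln(eqn/r)$. Then $\gamma\alpha\le\varepsilon$, and $\gamma\mu\le(r/n)\ln(eqn/r)/q'\le\ln(eq)/q'\le\varepsilon$. So
$$\gamma(\alpha+\mu)\le2\varepsilon.\tag{5.2}$$

*Case 2: $\sigma_b>4/\gamma$ for some $b\ge2$.* Put $y=\gamma\sigma_1>4$. Then $n/r=1+\sigma_1/r\le1+y/4\le y/2$. A weighted geometric mean of the two bounds on $Z$ gives $Z\ge e^{\gamma n\sigma_1}q^r$. Therefore
$$\Xi\le\sum_{b\ge2}\sigma_b\Big[\ln\frac{ey}2-\gamma(\sigma_1-\sigma_b)\Big].$$
If $\sigma_b\le\sigma_1/2$, the bracket is at most $\ln(ey/2)-y/2\le0$. If $\sigma_b>\sigma_1/2$, then (5.2) gives $\sigma_b/(\alpha+\mu)\ge e^2y/2$, and so
$$\Psi(\sigma_b)\ge\sigma_b\Big(\ln\frac{\sigma_b}{\alpha+\mu}-1\Big)\ge\sigma_b\ln\frac{ey}2 .$$
Thus (5.1) holds term by term.

*Case 3: $\sigma_b\le4/\gamma$ for all $b\ge2$.* Let $j=\lfloor\mu\rfloor$, and let $l$ be the affine function that agrees with $g$ at $j$ and $j+1$. By convexity $g\ge l$ on the nonnegative integers. Counting only the colorings with exactly $\sigma_1$ vertices of color $1$, we get
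$$Z\ge\binom nrq'^{\,r}\,e^{g(\sigma_1)+q'l(\mu)},\qquad\text{so}\qquad\Xi\le\sum_{b\ge2}\big(g(\sigma_b)-l(\sigma_b)\big).$$

The second differences $\Delta_i=g(i+2)-2g(i+1)+g(i)$ are nonnegative and nondecreasing, and $g(n)=\sum_{i\le n-2}(n-1-i)\Delta_i$. Hence $\Delta_i\le8\gamma$ for $i\le n/2-1$. As $\sigma_b\le n/2$ for $b\ge2$, it follows that
$$\Xi\le4\gamma\sum_{b\ge2}(\sigma_b-j)(\sigma_b-j-1)\le4\gamma\sum_{b\ge2}(\sigma_b-\mu)^2 .$$
For $0\le k\le4/\gamma$, Taylor's formula, (5.2) and the choice of $\varepsilon$ give
$$\Psi(k)=(k-\mu)^2\int_0^1\frac{(1-w)\,dw}{\alpha+\mu+w(k-\mu)}\ge4\gamma(k-\mu)^2 .$$
This proves (5.1). ∎

**Lemma 5.3.** *The Metropolis chain for $\omega$ has gap at least $\delta_0/(2qn^2)$.*

*Proof.* Consider first the heat-bath chain for $\omega_1$. Suppose the vertices other than the updated one have counts $\sigma'$, and put $r'=n-1-\sigma_1'$. The updated vertex receives color $1$ with probability $(\sigma'_1+1)/(n+1)$. Given that it does not, it receives color $b\ne1$ with probability $(\alpha+\sigma_b')/(\alpha q'+r')$.

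Use the weighted Hamming metric in which a disagreement involving color $1$ has length $n$ and any other disagreement has length $1$. Take two colorings that differ at one vertex. Updating that vertex makes them equal. Suppose another vertex is updated.

- If the disagreement has length $1$, the two conditional laws differ by a mass of at most $1/(n+1)$, moved between colors other than $1$. Here we use $\alpha q'\ge1$.
- If it has length $n$, an optimal coupling creates a disagreement of length $n$ with probability $1/(n+1)$, and one of length $1$ with probability at most $1/(n+1)$.

The expected new distances are at most $\frac{n-1}n\big(1+\frac1{n+1}\big)$ and $\frac{n-1}n(n+1)$, respectively. Both are at most $1-n^{-2}$ times the old distance. So the Metropolis chain for each $\omega_a$ has gap at least $1/(qn^2)$.

Let $\bar f$ be the uniform average of a function $f$. Lemma 5.2 gives $(\mathbb E_{\omega_a}f-\bar f)^2\le\mathrm{Var}_{\omega_a}(f)/\delta_0$. Therefore
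$$\mathrm{Var}_\omega f\le\mathbb E_\omega(f-\bar f)^2\le\frac2{\delta_0}\cdot\frac1q\sum_a\mathrm{Var}_{\omega_a}f\le\frac{2qn^2}{\delta_0}\cdot\frac1q\sum_a\mathcal E_{\omega_a}(f)\le\frac{2qn^2}{\delta_0}\,\mathcal E_\omega(f).$$
The last step holds because Metropolis flows are minima, and an average of minima is at most the minimum of the averages. ∎

*Proof of Theorem 5.1.* Lemma 5.2 gives $\pi\le(q/\delta_0)\,\omega$. Combine Lemmas 5.1 and 5.3. ∎
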